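# An Exact Threshold for Vanishing Misclassification in Sparse Linear Discriminant Analysis with Many Classes

Claude

*Autonomous unpublished manuscript*

SUMMARY: We determine how far apart $K\to\infty$ Gaussian classes must be for the class-averaged misclassification rate to vanish, when $s\gg\log K$ of $p$ features are informative and each class supplies $m\to\infty$ observations. We assume a common covariance matrix with bounded spectrum, a bound on the spread of the class distances, and either a sparse covariance matrix or $s\log(ep/s)=o(Km)$. No faithfulness or minimum signal condition is imposed. The minimax threshold for the squared Mahalanobis separation is $2\log K+2\{\log^2K+2d(\log K)/m\}^{1/2}$, where $d=s$ if an explicit screening index diverges and $d=p$ if it stays bounded. A polynomial-time linear classifier attains the threshold. For identity covariance and a range of sparsity levels, we also find the limiting minimax error when the index is bounded.

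KEY WORDS: Fisher's discriminant analysis; jointly informative features; many classes; minimax threshold; ultrahigh-dimensional classification.

## 1 Introduction

Expression studies increasingly aim to separate many tissue or cell types, using tens of thousands of genes and a modest sample from each type. A gene may contribute little to any one comparison, or act only through its correlation with other genes. How much separation between the types does reliable classification require?

Linear discriminant analysis (LDA) can fail when all features are used (Fan and Fan, 2008), so it is usually preceded by screening. Li, Hong and Li (2019) proposed a multiclass procedure that retains both marginally and jointly informative features. Let $n$ be the total sample size, $s$ the number of informative features and $\Delta$ the smallest Mahalanobis distance between classes. Their Theorem 4 gives a misclassification rate of at most $K\Phi\{-(1+o_P(1))\Delta/2\}+o_P(1)$, and hence a vanishing rate, when $\Delta^2\min(n/s,1)\to\infty$. It assumes bounded $K$, faithfulness, a gap condition on the covariance entries, and nonzero mean differences of order at least $(\log p)^{1/2}$. It has no converse.

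Other work addresses related questions. Pan et al. (2016) screened each pair of classes marginally. Cai and Zhang (2019) and Bing et al. (2026) bounded the excess risk when the discriminant directions can be estimated accurately. Exact classification boundaries for two classes with independent features are due to Ingster et al. (2009) and Donoho and Jin (2009). Moryoussef and Kipnis (2026) extended these to $K\asymp\log p$ and $n=p^{o(1)}$, for independent features with random contrasts of equal size.

The closest result is that of Abramovich and Pensky (2019). Write $L=\log K$, and let each class have $m\to\infty$ observations. For known covariance and sparse mean differences, each above a minimum effect size, they showed that a squared separation of about $8L+8(sL/m)^{1/2}$ suffices. Their lower bound over all classifiers is $2L$. Their extension to unknown covariance needs $s$ below a fraction of $n$ and a stronger separation. Their bounds hold in finite samples and for every class, whereas we follow Li et al. (2019) in averaging over classes.

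We find the exact threshold for that average. Suppose that $K,m\to\infty$ and $s\gg L$. Suppose also that the covariance has bounded spectrum, that the spread of the class distances is controlled, and that either the covariance is sparse or $s\log(ep/s)=o(n)$. Then the threshold for $\Delta^2$ is
$$\Delta_*^2(d)=2L+2(L^2+2dL/m)^{1/2}.\tag{1}$$
Here $d=s$ if the index $W$ in (3) diverges, and $d=p$ if it is bounded. Thus screening is either as good as knowing the informative features or no better than keeping all features. Our classifier runs in polynomial time and needs no condition on individual signals. Its error bound also holds for fixed $K$.

Several ingredients are borrowed. The constant $4L$ is the classical threshold for orthogonal signals (Gallager, 1968). The effective separation in (2) appears for few classes in Thrampoulidis et al. (2020), Chen and Yang (2021) and Ndaoud (2022). Even et al. (2024) obtained the order of (1) for nonsparse isotropic clustering. Lemma 1 is the Slepian-type contraction property of the Wills functional (Mourtada, 2023). Our screening combines the innovated transformation (Fan et al., 2013; Li et al., 2019), pooling over classes (Abramovich and Pensky, 2019), unbiased cross-products (Chen and Qin, 2010), covariance thresholding (Bickel and Levina, 2008) and greedy selection (Das and Kempe, 2011).

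Section 2 describes the classifier, Section 3 states its properties and the lower bounds, and Section 4 discusses what remains open. The appendices contain the conditions and proofs.

## 2 Sparse Classification with Many Classes

### 2.1 Notation

We write $|\cdot|$ for cardinality or Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a set $A$ of features, $V_A$ consists of the rows of $V$ indexed by $A$. Given a covariance matrix $\Sigma$, put $\Omega=\Sigma^{-1}$, and let $\Omega^A$ be $(\Sigma_{AA})^{-1}$ padded with zeros to size $p\times p$. Define $\widehat\Omega^A$ from an estimate $\widehat\Sigma$ in the same way. The letters $c,C$ denote positive constants.

### 2.2 Informative Features and Effective Separation

Class $k$ has law $N(\mu_k,\Sigma)$ and supplies $m$ independent observations, so $n=Km$. Let $M$ be the $p\times K$ matrix with columns $\mu_k-K^{-1}\sum_l\mu_l$, and let $B=\Omega M$ have columns $\beta_k$. The informative set $\mathcal S_0$ indexes the nonzero rows of $B$, as in Li et al. (2019). The matrix $M$ need not be sparse. Put
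$$D_A^2(k,l)=(\mu_k-\mu_l)^\top\Omega^A(\mu_k-\mu_l),$$
and omit $A$ when it contains all features.

The parameter space $\Theta$ consists of all $(\mu_1,\dots,\mu_K,\Sigma)$ that obey the covariance conditions of Appendix A and
$$|\mathcal S_0|\le s\le p,\qquad \Delta\le D(k,l)\le Q\Delta\quad(k\ne l),$$
where $Q\ge2$. All of $K,p,s,\Delta,Q$ may depend on $n$.

Let $R$ be a classifier's conditional misclassification rate given the training data, averaged over the $K$ classes. The minimax rate is $R^*=\inf\sup_\Theta E(R)$, with the infimum over all classifiers. Define
$$r_d^2=\frac{\Delta^4}{\Delta^2+2d/m},\qquad e_K(r)=1-E\{\Phi(g+r/\sqrt2)^{K-1}\},\quad g\sim N(0,1).\tag{2}$$
We call $r_d$ the effective separation in dimension $d$. The function $e_K(r)$ is the Bayes error of a regular simplex with edge $r$ in standard Gaussian noise, and $e_K(r)\le(K-1)\Phi(-r/2)$. The screening index $W$ is given by
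$$x=\frac{m\Delta^2}{2s},\qquad \psi=K\log\cosh x,\qquad y=\frac{npL}{s^2},\qquad W=\frac{\psi}{\log(1+y)}.\tag{3}$$

### 2.3 Algorithm of Pooled Linear Discriminant Analysis (pLDA)

The algorithm has a version (a) for sparse covariance and a version (b) for unstructured covariance. Its tuning parameters are $s$, $\Delta$ and a small $\zeta>0$. Put $J=\lceil\zeta^{-1/2}\rceil$ and $t_0=K\Delta^2/s$.

Split each class into $2J+2$ small batches of size $m_0=\lceil\zeta m\rceil$, and divide the rest into two large batches of equal size $m_1$. Let $\widehat\Sigma$ be the pooled within-batch covariance of the large batches. In version (a), set to zero its entries smaller than $\zeta^{-1}(\log p/n)^{1/2}$ in absolute value. By normality, $\widehat\Sigma$ is independent of all batch means.

For a $p\times p$ matrix $G$, the following operation takes two unused small batches and their estimates $M',M''$ of $M$:
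$$\mathrm{Screen}(G,t)=\{j:\langle(GM')_j,(GM'')_j\rangle\ge t\}.$$

1. **Decorrelation.** In version (a), set $\widehat\Omega=\widehat\Sigma^{-1}$. In version (b), start from $A_0=\emptyset$, let $A_{i+1}=A_i\cup\mathrm{Screen}(I-\widehat\Sigma\widehat\Omega^{A_i},\zeta^2t_0)$, and set $\widehat\Omega=\widehat\Omega^{A_J}$.
2. **Screening.** Set $\widehat{\mathcal S}=\mathrm{Screen}(\widehat\Omega,\zeta t_0)$. In version (a), keep all features instead if $y\le1$ or $W$ is bounded.
3. **Pruning.** Let $\widehat\mu_k',\widehat\mu_k''$ be the large-batch means. Delete any two remaining classes that satisfy
$$(\widehat\mu_k'-\widehat\mu_l')^\top\widehat\Omega^{\widehat{\mathcal S}}(\widehat\mu_k''-\widehat\mu_l'')<(1-\zeta^{1/3})\Delta^2,$$
and repeat until no such pair is left.
4. **Classification.** With $\widehat\mu_k=(\widehat\mu_k'+\widehat\mu_k'')/2$, assign $X$ to the remaining class that maximizes $(X-\widehat\mu_k/2)^\top\widehat\Omega^{\widehat{\mathcal S}}\widehat\mu_k$.

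Observations from deleted classes count as errors. If a step is undefined, the output is class 1.

## 3 Theoretical properties

Conditions (B1)–(B4) are listed in Appendix A. We let $\zeta\to0$ sufficiently slowly, and all stochastic orders are uniform over $\Theta$. Put $d=s$ if $W\to\infty$ and $d=p$ if $W$ is bounded. Every sequence of problems has a subsequence of one of these two types.

Without a minimum signal condition, $\mathcal S_0$ cannot be recovered. Screening can still preserve the separation of almost all classes.

**Theorem 1** (Screening property). *Assume (B1)–(B3), $W\to\infty$ and $\liminf r_s^2/L>0$. Then $|\widehat{\mathcal S}|\le s+o_P(m\Delta^4/L)$. Outside a set of $O_P(\zeta^{1/2}K)$ classes, every pair satisfies $D_{\widehat{\mathcal S}}^2(k,l)\ge(1-4\zeta^{1/2})\Delta^2$.*

**Theorem 2** (Post-screening misclassification rate). *Assume (B1)–(B3) and $\liminf r_d^2/L>0$, with $K\ge2$ fixed or growing. For every fixed $\eta\in(0,1)$,*
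$$\sup_\Theta E(R_{\rm pLDA})\le e_K\{(1-\eta)r_d\}+o(1).$$

When $d=s$ and $m\Delta^2/s\to\infty$, we have $r_d\sim\Delta$, and a union bound returns the form given by Li et al. (2019). For growing $K$, that union bound would require $r_d^2>8L$, twice the correct value.

**Theorem 3** (Lower bounds). *Assume (B1)–(B4).*

*(i) For every fixed $\eta>0$, $R^*\ge e_K\{(1+\eta)r_s\}-o(1)$. This holds even if $\Sigma$ is fixed at any admissible value and both $\Sigma$ and $\mathcal S_0$ are known.*

*(ii) Let $K\to\infty$ and let $W$ be bounded. If $\limsup r_p^2/(4L)<1$, then $\liminf R^*>0$. If $y\to\infty$, then $R^*\ge\min(1,1/W)-o(1)$.*

Together these give the main result.

**Theorem 4** (Exact threshold for vanishing misclassification). *Assume (B1)–(B4) and $K\to\infty$.*

*(i) If $\liminf\Delta^2/\Delta_*^2(d)>1$, then $\sup_\Theta E(R_{\rm pLDA})\to0$.*

*(ii) If $\limsup\Delta^2/\Delta_*^2(d)<1$, then $\liminf R^*>0$.*

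*(iii) If $\limsup\Delta^2/\Delta_*^2(s)<1$, then $R^*\to1$.*

*Remark.* The threshold is asymptotic to $4L$ when $d\ll mL$, and to $(8dL/m)^{1/2}$ when $d\gg mL$. For example, take $K=m=n^{1/2}$, $s=n^{3/4}$, $p=n^{10}$ and bounded $Q$. The threshold is then asymptotic to $2n^{1/8}(\log n)^{1/2}$. This is far below $s/m=n^{1/4}$, the squared error of a class mean estimated on $\mathcal S_0$. It also shows that the condition $\Delta^2\min(n/s,1)\to\infty$ is insufficient when $K$ grows.

In a range of sparsity levels, the second bound in Theorem 3(ii) is exact. The limiting error then varies continuously with the signal.

**Theorem 5** (Error when the index is bounded). *Assume (B1)–(B3), with $\kappa_1=\kappa_2$ and with $Q$ and $W$ bounded. Suppose that $K\to\infty$, $L=o(m)$, $\log y=o(K)$ and $(n^2L^2p)^{1/3}\le s\ll(npL)^{1/2}$. Then*
$$R^*=\min(1,1/W)+o(1).$$

**Corollary 1** (Adaptation). *One polynomial-time classifier satisfies Theorems 2 and 4(i) without knowing $s,\Delta,Q,b,\kappa_1,\kappa_2$ or which part of (B3) holds. For $p\to\infty$, its error also vanishes under the hypotheses that give a vanishing rate in Theorem 4 of Li et al. (2019).*

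**Corollary 2** (Arbitrary covariance). *Assume (B1), (B4), $K\to\infty$ and $s\log(ep/s)=o(n)$. Enlarge $\Theta$ to allow every positive definite $\Sigma$ and $Q=\infty$. Then $R^*\to0$ if $\liminf\Delta^2/\Delta_*^2(s)>1$, and $R^*\to1$ if $\limsup\Delta^2/\Delta_*^2(s)<1$.*

## 4 Discussion

With many classes, weak features can be found by pooling, and classification can succeed while the class means remain poorly estimated. When $W$ is bounded, a small fraction of the classes can be separated by features that pooling fails to reveal. A vanishing error then requires as much separation as keeping all $p$ features. This is a worst-case statement, so it does not replace the average-case boundary of Moryoussef and Kipnis (2026).

The exact threshold is not established here for bounded $K$ or $m$, for $s=O(\log K)$, or for unstructured covariance with $s\log(ep/s)$ of order $n$ or larger. The classifiers behind Theorem 5 and Corollary 2 use exhaustive search. Our results are asymptotic, and we have not studied finite-sample performance.

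## References

Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. *J. Multivariate Anal.* **174**, 104536.

Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604.

Bing, X., Li, B., and Wegkamp, M. (2026). A new regression lens on multi-class classification. arXiv:2402.14260.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* **36**, 113–133.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc. B* **81**, 675–705.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* **67**, 4223–4238.

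Das, A. and Kempe, D. (2011). Submodular meets spectral. *Proc. Int. Conf. Machine Learning*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A* **367**, 4449–4470.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *Proc. Conf. Learning Theory*.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**, 2605–2637.

Fan, Y., Jin, J., and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41**, 2537–2571.

Gallager, R. (1968). *Information Theory and Reliable Communication.* Wiley.

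Ingster, Y., Pouet, C., and Tsybakov, A. (2009). Sparse classification boundaries. arXiv:0903.4807.

Li, Y., Hong, H. G., and Li, Y. (2019). Multiclass linear discriminant analysis with ultrahigh-dimensional features. *Biometrics* **75**, 1086–1097.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* **50**, 2096–2126.

Pan, R., Wang, H., and Li, R. (2016). Ultrahigh-dimensional multiclass linear discriminant analysis by pairwise sure independence screening. *J. Amer. Statist. Assoc.* **111**, 169–179.

Thrampoulidis, C., Oymak, S., and Soltanolkotabi, M. (2020). Theoretical insights into multiclass classification: a high-dimensional asymptotic view. arXiv:2011.07729.

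## Appendix A: Technical conditions

**(B1)** $m\to\infty$ and $p\to\infty$.

**(B2)** The eigenvalues of $\Sigma$ lie in $[\kappa_1,\kappa_2]$ for constants $0<\kappa_1\le\kappa_2$.

**(B3)** One of the following holds, and the matching version of pLDA is used.

- (a) Each row of $\Sigma$ has at most $b$ nonzero entries, and $Q^2b^2\log p=o(n)$.
- (b) $Q$ is bounded and $s\log(ep/s)=o(n)$.

**(B4)** $s/\log K\to\infty$.

Condition (B2) is (A6) of Li et al. (2019). Condition (B3a) covers block diagonal matrices with unknown blocks and allows $s\gg n$. Condition (B3b) places no structure on $\Sigma$; bounded $Q$ is also assumed by Bing et al. (2026). Both parts imply $\log p=o(n)$. Condition (B4) is used only for lower bounds.

## Appendix B: Proofs

### B.1 Preliminaries

The definitions give
$$\tfrac13K\min(x,x^2)\le\psi\le K\min(x,x^2/2),\qquad r_s^2=\frac{2sx^2}{m(1+x)}\asymp\frac{s\psi}n,\qquad\frac{m\Delta^4}L=\frac{4Kx^2p}y.\tag{4}$$
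Under (B3b), $r_s^2\ge cL$ implies $\psi\ge cnL/s$. Since $\log(1+y)\le\log(p/s)+\log(1+nL/s)$, it follows that
$$\psi/\log(ep/s)\to\infty\quad\text{and}\quad W\to\infty.\tag{5}$$

We use two standard facts. First, a Gaussian sample covariance with $N\ge|U|+t$ degrees of freedom satisfies
$$\|\Sigma_{UU}^{-1/2}\widehat\Sigma_{UU}\Sigma_{UU}^{-1/2}-I\|\le C\{(|U|+t)/N\}^{1/2}\tag{6}$$
with probability at least $1-2e^{-t}$, for each fixed $U$ (Davidson and Szarek, 2001).

Second, suppose we choose among $\mathcal N$ trained classifiers by their errors on $m_2$ held-out observations per class. By Hoeffding's inequality, the expected loss relative to the best one is at most $C\{\log(2\mathcal N)/(Km_2)\}^{1/2}$. If $\log\mathcal N=o(n)$, this loss is $o(1)$ for some $m_2=o(m)$. We call this *validation*.

**Lemma 1.** *Let $e(U)$ be the Bayes error for the equally likely laws $N(U_k,I)$, $k\le K$. If $|U_k-U_l|\ge|V_k-V_l|$ for all $k,l$, then $e(U)\le e(V)$.*

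*Proof.* We have $K\{1-e(U)\}=E\max_k\exp(\langle g,U_k\rangle-|U_k|^2/2)$ with $g$ standard normal. Let $G_t$ interpolate linearly from the Gram matrix of $V$ to that of $U$, with derivative $\dot G$. Let $Y_t\sim N(-\mathrm{diag}(G_t)/2,G_t)$.

For $q>1$, put $f(v)=(\sum_ke^{qv_k})^{1/q}$. Its partial derivatives satisfy $\sum_lf_{kl}=f_k$, and $f_{kl}\le0$ for $k\ne l$. Gaussian interpolation gives
$$\frac{d}{dt}Ef(Y_t)=\frac12\sum_{k,l}(\dot G_{kl}-\dot G_{kk})Ef_{kl}=-\frac14\sum_{k\ne l}(\dot G_{kk}+\dot G_{ll}-2\dot G_{kl})Ef_{kl}\ge0.$$
Let $q\to\infty$. ∎

**Lemma 2.** *Let $G$ have rows of bounded norm and be independent of the batches used in $T=\mathrm{Screen}(G,t)$. Suppose $t\ge\zeta^2t_0$ and $\chi=\zeta^6\psi\ge1$. Let $v_j$ be row $j$ of $GM$. Conditionally on $G$:*

*(i) $P(j\in T)\le Ce^{-c\chi}$ if $|v_j|^2\le t/2$;*

*(ii) $|v_j|^2P(j\notin T)\le Ct$ for every $j$.*

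*Proof.* The screening statistic equals
$$|v_j|^2+\sigma\langle v_j,g'+g''\rangle+\sigma^2\langle g',g''\rangle,$$
where $\sigma^2\le C/m_0$ and $g',g''$ are independent standard normal vectors in dimension $K-1$. Also
$$\min(m_0t,m_0^2t^2/K)\ge\zeta^6K\min(x,x^2)\ge\chi.$$
The Gaussian tail bound and Bernstein's inequality give (i). Part (ii) is trivial if $|v_j|^2\le2t$. Otherwise Chebyshev's inequality bounds its left side by $C\{1/m_0+K/(m_0^2t)\}\le Ct/\chi$. ∎

**Lemma 3.** *Let $A$ and $\widehat\Sigma$ be independent of the large-batch means, and condition on them. Put $H=\widehat\Sigma_{AA}^{-1/2}$ and $\Gamma=H\Sigma_{AA}H$. Suppose that $\|\Gamma-I\|\le C\zeta$ and $r_{|A|}^2\ge cL$. Suppose also that all pairs outside a set of $N_0$ classes have $D_A^2(k,l)\ge(1-4\zeta^{1/2})\Delta^2$. Then Steps 3–4, applied to $A$, have expected error at most*
$$e_K\{(1-o(1))r_{|A|}\}+2N_0/K+o(1).$$

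*Proof.* Put $a_k=H\mu_{k,A}$ and $\rho_{kl}=|a_k-a_l|$, so that $\rho_{kl}^2=\{1+O(\zeta)\}D_A^2(k,l)$. After multiplication by $H$, the batch means are $a_k+\xi_k'$ and $a_k+\xi_k''$, with independent $N(0,\Gamma/m_1)$ errors. Write their average as $Z_k=a_k+\xi_k$. Then $\nu=E|\xi_k|^2=(1+o(1))|A|/m$. The hypothesis on $r_{|A|}$ gives
$$L\le C\Delta^2,\qquad |A|L\le Cm\Delta^4.\tag{7}$$

Let $h=\zeta^{-1/2}L$, and take $\zeta$ so that $m\ge\zeta^{-5/2}$. With probability at least $1-CK^2e^{-h}\to1$, the following bounds hold for all pairs.

- The inner products of $a_k-a_l$ with the errors of classes $k$ and $l$ are at most $C\rho_{kl}(h/m)^{1/2}\le C\zeta\rho_{kl}\Delta$ in absolute value.
- The quantities $|\xi_k|^2-\nu$, $\langle\xi_k',\xi_l''\rangle$ and, for $k\ne l$, $\langle\xi_k,\xi_l\rangle$ are at most $C\{(|A|h)^{1/2}+h\}/m\le C\zeta\Delta^2$ in absolute value.

Consequently, the pruning statistic and the two quantities
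$$|Z_k-Z_l|^2-2\nu,\qquad |a_k-Z_l|^2-|a_k-Z_k|^2$$
all equal $\rho_{kl}^2+O(\zeta)(\rho_{kl}^2+\Delta^2)$. Every deleted pair therefore contains an exceptional class, so at most $2N_0$ classes are deleted. Every remaining pair has $\rho_{kl}^2\ge(1-o(1))\Delta^2$.

Now condition on the training data. For $X$ from a remaining class $k$, write $HX_A=a_k+g+\tilde g$, where $g\sim N(0,I)$ and $\tilde g=(\Gamma^{1/2}-I)g$. With probability at least $1-2Ke^{-h}$, all remaining $l\ne k$ satisfy
$$|\langle\tilde g,Z_l-Z_k\rangle|\le C\zeta h^{1/2}|Z_l-Z_k|\le C\zeta^{3/4}\rho_{kl}^2,$$
where the last step uses (7).

Step 4 chooses the $Z_l$ nearest to $HX_A$. An error therefore implies that some remaining $l\ne k$ satisfies
$$2\langle g,Z_l-Z_k\rangle\ge(1-o(1))\rho_{kl}^2\ge\theta|Z_l-Z_k|^2,\qquad\theta=(1-o(1))\frac{\Delta^2}{\Delta^2+2\nu},$$
with one $\theta$ serving all pairs.

Put $U_l=\theta Z_l$. The last inequality says that $U_k+g$ is at least as close to $U_l$ as to $U_k$. This is the Bayes error event for the known means $U_l$. Their squared distances are at least $(1-o(1))\theta^2(\Delta^2+2\nu)=(1-o(1))r_{|A|}^2$. Compare them with a regular simplex by Lemma 1, and use that $e_K(r)$ increases in $K$. ∎

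### B.2 Proof of Theorem 1

Note that $\|M\|_F^2\le\kappa_2Q^2K\Delta^2$. We first show that $\|\widehat\Omega\|\le C$ with probability tending to one, and that
$$\|\widehat\Omega M-B\|_F^2=O_P(\zeta^2K\Delta^2).\tag{8}$$

*Version (a).* Let $a=\zeta^{-1}(\log p/n)^{1/2}$. With probability tending to one, every entry of the raw sample covariance has error at most $a/2$. Thresholding then removes all true zeros and leaves errors at most $2a$ elsewhere. Hence $\|\widehat\Sigma-\Sigma\|\le2ba\le\zeta/Q$, which gives the claim.

*Version (b).* By (6) and a union bound, we may assume
$$\|\widehat\Sigma_{UU}-\Sigma_{UU}\|\le\zeta\quad\text{for all }|U|\le s/\zeta^3.\tag{9}$$
Suppose $A=A_i$ has at most $s/(2\zeta^3)$ elements. Then $G=I-\widehat\Sigma\widehat\Omega^A$ has rows of bounded norm. Put $V=GM$ and $F=\Sigma(B-\Omega^AM)$. For $|U|\le s/(2\zeta^3)$, (9) gives
$$\|V_U-F_U\|_F^2\le C\zeta^2K\Delta^2,\qquad\|V_U\|_F^2\le CK\Delta^2=Cst_0.\tag{10}$$

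Let $T$ be the set selected in this round. By (10), at most $Cs/\zeta^2$ rows of $V$ have squared norm above $\zeta^2t_0/2$. By Lemma 2(i) and (5), the expected number of other selected rows is at most $Cpe^{-c\chi}\le s$. Thus $|T|\le Cs/\zeta^2$ with probability at least $1-\zeta^2$. By induction, with probability at least $1-J\zeta^2\to1$, all rounds satisfy $|A_i|\le CJs/\zeta^2\le s/(2\zeta^3)$.

Define $\ell(A)=\|\Sigma^{1/2}(B-\Omega^AM)\|_F^2$. This is the minimum of $\|\Sigma^{1/2}(B-B')\|_F^2$ over matrices $B'$ whose nonzero rows lie in $A$. The matrix $F$ vanishes on $A$, while $B-\Omega^AM$ vanishes outside $A\cup\mathcal S_0$. Therefore
$$\ell(A)=\langle B-\Omega^AM,F\rangle\le\{\ell(A)/\kappa_1\}^{1/2}\|F_{\mathcal S_0}\|_F,$$
so $\|F_{\mathcal S_0}\|_F^2\ge\kappa_1\ell(A)$.

Adding $F_U/\kappa_2$ to the rows $U$ of $\Omega^AM$ lowers the loss by at least $\|F_U\|_F^2/\kappa_2$. Taking $U=\mathcal S_0\cap T$ gives
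$$\ell(A_{i+1})\le(1-\kappa_1/\kappa_2)\ell(A_i)+\|F_{\mathcal S_0\setminus T}\|_F^2/\kappa_2.$$
By (10) and Lemma 2(ii), the last term has conditional expectation at most $C\zeta^2K\Delta^2$. Iterate in expectation on the events where the size bounds hold. Since $\ell(\emptyset)\le CK\Delta^2$ and $(1-\kappa_1/\kappa_2)^J\le\zeta^2$ eventually, we obtain $\ell(A_J)=O_P(\zeta^2K\Delta^2)$. By (9), $\|\widehat\Omega-\Omega^{A_J}\|\le C\zeta$, and the claim follows.

*Size of the selected set.* In version (a) with $y\le1$, all features are kept and no distance is lost. Here $\psi\ge Wy\log2$, so (4) gives $p=o(m\Delta^4/L)$, and the theorem holds.

In the remaining cases $\psi\to\infty$. Put $V=\widehat\Omega M$ and $t=\zeta t_0$. By (8), only $O_P(\zeta s)$ rows outside $\mathcal S_0$ have squared norm above $t/2$. By Lemma 2(i), $O_P(pe^{-c\chi})$ other rows outside $\mathcal S_0$ are selected.

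In version (b), $pe^{-c\chi}=o(s)$ by (5). In version (a), $\zeta^6W\to\infty$ gives $pe^{-c\chi}\le p/y=o(m\Delta^4/L)$ by (4). Finally, $r_s^2\ge cL$ implies $s=O(m\Delta^4/L)$. This proves the size bound.

*Distances.* Lemma 2(ii) and (8) give
$$\sum_k|\beta_{k,\widehat{\mathcal S}^c}|^2\le2\|V_{\mathcal S_0\setminus\widehat{\mathcal S}}\|_F^2+2\|V-B\|_F^2=O_P(\zeta K\Delta^2).$$
Hence all but $O_P(\zeta^{1/2}K)$ classes satisfy $\kappa_2|\beta_{k,\widehat{\mathcal S}^c}|^2\le\zeta^{1/2}\Delta^2$. For two such classes,
$$D^2(k,l)-D^2_{\widehat{\mathcal S}}(k,l)=\min_{\mathrm{supp}(w)\subseteq\widehat{\mathcal S}}|\Sigma^{1/2}(\beta_k-\beta_l-w)|^2\le4\zeta^{1/2}\Delta^2.\qquad∎$$

### B.3 Proof of Theorem 2

The condition on $\Gamma$ in Lemma 3 holds with probability tending to one. In version (a), this follows from $\|\widehat\Sigma-\Sigma\|\le\zeta$. In version (b), it follows from (9), since $\widehat{\mathcal S}\subseteq A_J$.

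If $d=p$, then $r_p\le r_s$ and (5) rule out version (b). Apply Lemma 3 to all features, with $N_0=0$.

If $d=s$, Theorem 1 gives $N_0=o_P(K)$ and
$$r_{|\widehat{\mathcal S}|}^{-2}=\Delta^{-2}+\frac{2|\widehat{\mathcal S}|}{m\Delta^4}\le r_s^{-2}+o_P(1/L).$$
Thus, for some $C_n\to\infty$, we have $r^2_{|\widehat{\mathcal S}|}\ge\min\{(1-\eta/2)r_s^2,C_nL\}$ with probability tending to one. Apply Lemma 3, and note that $e_K(r)\to0$ whenever $r^2/L\to\infty$. ∎

### B.4 Proof of Theorem 3

Both parts use a prior that gives $\Theta$ probability $1-o(1)$. Its Bayes risk is then at most $R^*+o(1)$.

*Part (i).* Fix $\Sigma$, a set $S$ of size $s$, and $0<\epsilon<\min(\eta,1)$. Let $\mu_k=\Sigma_{\cdot S}\Sigma_{SS}^{-1/2}a_k$, where the $a_k$ are independent $N(0,\tau^2I_s)$ and $\tau^2=(1+\epsilon)\Delta^2/(2s)$. Then $\mathcal S_0=S$ almost surely, and $D(k,l)=|a_k-a_l|$. By (B4), all squared distances are $(1+o_P(1))(1+\epsilon)\Delta^2$, uniformly over pairs.

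The statistic $\Sigma_{SS}^{-1/2}X_S\sim N(a_k,I)$ is sufficient. Given the training data, its predictive law in class $k$ is $N(\bar a_k,vI)$, with a common $v\ge1$. The posterior means $\bar a_k$ are independent $N\{0,\tau^4(\tau^2+1/m)^{-1}I_s\}$. Their squared distances are therefore uniformly at most $(1+o_P(1))(1+\epsilon)^2r_s^2$. Lemma 1 gives the result.

*Part (ii).* Take $\Sigma=\kappa_2I$ and rescale it to $I$. Fix $\alpha\in(0,1)$, and call the first $N=\lceil\alpha K\rceil$ classes hidden. Let $\epsilon\to0$ with $\epsilon^2s/L\to\infty$.

Reserve $s_0=\lceil8L\rceil$ features. The Varshamov–Gilbert bound supplies $K$ words in $\{\pm1\}^{s_0}$ at mutual Hamming distance at least $s_0/4$. Give each nonhidden class a distinct word, scaled by $\Delta/\sqrt{s_0}$, and zero mean elsewhere. Hidden classes have zero mean on the reserved features.

Activate each of the other $p'=p-s_0$ features independently with probability $\pi=(1-\epsilon)s/p'$. On an active feature, the hidden classes have independent means $\pm\tau$ with uniform signs, where $\tau^2=(1+3\epsilon)\Delta^2/(2s)$. By Chernoff's bound, $|\mathcal S_0|\le s$ and all distances lie in $[\Delta,2\Delta]$ with probability tending to one. Also $\tau\to0$, since $x\le1+3\psi/K$ and $\psi=O\{\log(1+y)\}=o(n)$.

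The posterior factorizes over features. Fix one, let $z\in\mathbb R^N$ be $\sqrt m$ times its hidden sample means, and put $\lambda=m\tau^2=(1+3\epsilon)x$. The likelihood ratio of active to inactive, and the posterior probability of activity, are
$$\Lambda=\prod_{k\le N}e^{-\lambda/2}\cosh(\sqrt\lambda z_k),\qquad q=\frac{\pi\Lambda}{1-\pi+\pi\Lambda}.$$
For class $k$, the posterior mean is $\bar\mu=\tau q\tanh(\sqrt\lambda z_k)$, and the posterior variance is $v\le\tau^2q$.

Let $E_0$ denote expectation for an inactive feature. Convexity of $1/t$ gives, for $f\ge0$,
$$E(q^2f)=\pi^2E_0\frac{\Lambda^2f}{1-\pi+\pi\Lambda}\le\pi^2\{(1-\pi)E_0(\Lambda^2f)+\pi E_0(\Lambda f)\}.$$
We have $E_0\Lambda^2=\cosh^N\lambda$. For $f=\tanh^2(\sqrt\lambda z_k)$,
$$E_0(\Lambda^2f)=\tanh\lambda\,\cosh^N\lambda,\qquad E_0(\Lambda f)=E\tanh(\lambda+\sqrt\lambda g)\le\lambda.$$
The last equality holds because $\tanh(\sqrt\lambda z_k)$ is the conditional mean of the sign on an active feature. It follows that
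$$E\bar\mu^2\le\pi^2\tau^2\lambda\cosh^N\lambda,\qquad Ev^2\le\pi^2\tau^4\cosh^N\lambda.\tag{11}$$

Let $P$ be the predictive law of this feature in class $k$, and let $\tilde\mu,\tilde\mu'$ be independent centered posterior draws. Since $|\tilde\mu\tilde\mu'|\le4\tau^2\le1$,
$$\mathrm{KL}\{P\,\|\,N(0,1)\}\le\frac{\bar\mu^2}2+\chi^2\{P\,\|\,N(\bar\mu,1)\}=\frac{\bar\mu^2}2+Ee^{\tilde\mu\tilde\mu'}-1\le\frac{\bar\mu^2}2+v^2.$$

Let $\mathcal I$ be the mutual information between a uniform hidden label and a new observation from that class, given the training data. Summing over features and using (11) and (4),
$$\frac{\mathcal I}L\le\frac{p'\pi^2\tau^4(m/2+1)\cosh^N\lambda}L\le(1+o(1))\frac{Kx^2}{2y}e^{(\alpha+o(1))\psi}.\tag{12}$$
Since $\log N\sim L$, Fano's inequality gives $R^*\ge\alpha\{1-(1+o(1))\mathcal I/L\}-o(1)$.

Pass to a subsequence on which $W\to w$ and $y$ is either bounded or divergent.

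- If $y$ is bounded, then $\psi$ is bounded and $x\to0$. Hence $\Delta^2=o(p/m)$ and $Kx^2/(2y)\sim r_p^2/(4L)$. For small $\alpha$, the bound (12) stays below a constant less than one, so $\liminf R^*>0$.
- If $y\to\infty$, then $Kx^2\le3\psi+9\psi^2=O(\log^2y)$. For every $\alpha<\min(1,1/w)$, the bound (12) is at most $y^{\alpha w-1+o(1)}\to0$, so $\liminf R^*\ge\alpha$. ∎

### B.5 Proof of Theorem 4

The equation $r_d^2=4L$ is equivalent to $\Delta^2=\Delta_*^2(d)$. Multiplying $\Delta^2$ by $a>1$ multiplies $r_d^2$ by a factor in $[a,a^2]$. The maximum of $K-1$ independent standard normal variables is $(1+o_P(1))\sqrt{2L}$. Hence $e_K(r)\to0$ if $\liminf r^2/(4L)>1$, and $e_K(r)\to1$ if $\limsup r^2/(4L)<1$. Apply Theorems 2 and 3. ∎

### B.6 Proof of Theorem 5

The range of $s$ is equivalent to $y\to\infty$ and $s\ge nLy$. In particular (B4) holds, and Theorem 3(ii) gives the lower bound.

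For the upper bound, take $\Sigma=I$ and pass to a subsequence with $W\to w$. We may assume $w>1$. Put $u=\log(1+y)$. Since $u=o(K)$, we have $x\to0$ and $Kx^2/2\sim wu$. Fix $\alpha\in(1/w,1)$ and $0<\epsilon\le1/20$ with $(1+6\epsilon)^2\le\alpha w$. It suffices to construct a classifier with error at most $\alpha+o(1)$.

*Screening within a partition.* Use $m'=(1-o(1))m$ observations per class for screening. The class means of feature $j$, multiplied by $\sqrt{m'}$, form a vector $z_j\sim N(\theta_j,I_K)$. For a partition $\mathcal P$ of the classes into $K-N$ cells, let $\Pi$ be the rank-$N$ projection that subtracts cell means. Define
$$A(\mathcal P)=\{j:|\Pi z_j|^2\ge N+2\sqrt{2Nu}\},\qquad F(\mathcal P)=\{j:|\Pi\theta_j|^2\ge(1+\epsilon)\sqrt{2Nu}\}.$$

Suppose $N\ge\alpha K$. For fixed $a>0$, moderate deviations give
$$P(\chi_N^2\ge N+a\sqrt{2Nu})=e^{-(a^2/2+o(1))u}.$$
A noninformative feature thus enters $A(\mathcal P)$ with probability $e^{-(2+o(1))u}$. For $j\in F(\mathcal P)$, the noise along $\Pi\theta_j$ is positive with probability $1/2$. On that event $|\Pi z_j|^2\ge|\Pi\theta_j|^2+\chi^2_{N-1}$, with the last term independent of the event. Such a feature therefore enters $A(\mathcal P)$ with probability at least $f=e^{-(1-\epsilon)u/2}$ for large $n$.

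*A deterministic sequence of partitions.* Let $\mathcal P_1$ have one cell. Given $F=\bigcup_{i'\le i}F(\mathcal P_{i'})$, choose a maximal set $\mathcal G$ of classes with pairwise $D_F^2\ge\epsilon\Delta^2/4$. Stop if $|\mathcal G|\ge(1-\alpha)K$. Otherwise form $\mathcal P_{i+1}$ by assigning each class to its $D_F$-nearest member of $\mathcal G$. This partition has $N>\alpha K$.

Two classes in the same cell have $D_F^2\le\epsilon\Delta^2$, so their squared distance outside $F$ is at least $(1-\epsilon)\Delta^2$. Summing within cells,
$$\sum_{j\notin F}|\Pi\theta_j|^2\ge(1-\epsilon)m'N\Delta^2/2=(1-\epsilon-o(1))sNx.$$
Features outside $F(\mathcal P_{i+1})$ contribute at most $s(1+\epsilon)\sqrt{2Nu}$, and $Nx\ge(1+5\epsilon)\sqrt{2Nu}$. Hence the features newly added to $F$ contribute at least $\epsilon\alpha sKx$. The total centered sum of squares of the $\theta_j$ is at most $Q^2sKx$. The construction therefore stops after a bounded number of rounds.

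*Separation on the selected features.* Let $A=\bigcup_iA(\mathcal P_i)$. Then $|A|\le s+O_P(pe^{-(2+o(1))u})$. Fix distinct $k,l$ in the final $\mathcal G$. Call $j\in F$ large if $(\theta_{jk}-\theta_{jl})^2\ge h$, where $h=C\{K(u+L)\}^{1/2}$ and $C$ is a large constant.

A noncentral $\chi^2_N(\lambda)$ variable exceeds $N+\lambda-2\{(N+2\lambda)t\}^{1/2}$ with probability at least $1-e^{-t}$ (Birgé, 2001). Take $t=3L$ and $\lambda\ge h/2$. Each large feature then belongs to $A(\mathcal P_1)$ with probability at least $1-K^{-3}$.

If large features carry at least half of $D_F^2(k,l)$, Markov's inequality shows that $A$ keeps half of their share, except with probability $2K^{-3}$. Otherwise the other features carry at least $\epsilon\Delta^2/8$. Each contributes at most $h/m'$, and they are selected independently with probability at least $f$. Chernoff's bound then gives
$$D_A^2(k,l)\ge\widetilde\Delta^2:=\epsilon f\Delta^2/16,$$
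except with probability $\exp(-cfsx/h)$. This probability is $o(K^{-2})$, because $fsx/h\ge cfy\,m\sqrt L\gg L$. Thus all pairs in $\mathcal G$ satisfy $D_A^2\ge\widetilde\Delta^2$ with probability tending to one.

*Classification.* Use $\lceil\zeta m\rceil$ fresh observations per class. We have $\widetilde\Delta^2/L\ge cfyKx\to\infty$. By (4), $m\Delta^4/L\ge p/y=s^2/(nL)\ge sy$ for large $n$. The bound on $|A|$ then gives
$$\frac{L|A|}{\zeta m\widetilde\Delta^4}=O_P(\zeta^{-1}y^{-\epsilon+o(1)})=o_P(1).$$
Apply Lemma 3 to the classes in $\mathcal G$, with $\widehat\Sigma=I$, separation $\widetilde\Delta$ and $N_0=0$. Their error vanishes, so the overall error is at most $\alpha+o(1)$.

The partitions and $\mathcal G$ are unknown, but they have only $e^{O(KL)}=e^{o(n)}$ possible values. Validation completes the proof. ∎

### B.7 Proofs of the corollaries

*Corollary 1.* Apply validation to both versions of pLDA, with and without screening. Use all feasible $\zeta\in\{1/i:2\le i\le m\}$, all $s\le p$, and all $\Delta^2\in\{i/n:1\le i\le n^2p\}$. Add two further candidates. The first is the Euclidean nearest-centroid rule. The second compares each pair of classes by the midpoint rule on the feature with the largest absolute sample mean difference, and returns a class with the most wins.

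The list has polynomial size, so its logarithm is $o(n)$. If $\Delta^2\le np$, rounding $\Delta^2$ down changes it by a factor $1-o(1)$, and one candidate satisfies Theorem 2. If $\Delta^2>np$, the nearest-centroid rule has vanishing error. Indeed, the squared test noise and the largest squared centroid error are $O_P(p+L)=o_P(np)$.

Under the hypotheses of Li et al. (2019), keep $m=\min_kn_k\asymp n$ observations per class. Then $K$ is bounded, and all sample means are uniformly within $o_P(1)$ of their expectations. Each pair of classes differs by at least $c(\log p)^{1/2}\to\infty$ on some feature, and the variances are bounded. The second added candidate therefore has vanishing error. ∎

*Corollary 2.* The lower bound follows from Theorem 4(iii), since the parameter space has been enlarged.

For the upper bound, apply Steps 3–4 with the raw sample covariance to every set of $s$ features, and choose among them by validation. This is allowed because $\log\binom ps=o(n)$. For a fixed set $A\supseteq\mathcal S_0$ of size $s$, we have $D_A=D$, and (6) gives $\|\Gamma-I\|\le C\zeta$ with probability tending to one, for every $\Sigma$. Lemma 3 uses neither (B2) nor $Q$. With $N_0=0$, it bounds the error by $e_K\{(1-o(1))r_s\}+o(1)$, which tends to zero as in the proof of Theorem 4. ∎
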